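\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Ent}{H}
\DeclareMathOperator{\Capa}{Cap}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bD}{\mathbf{D}}

\begin{document}

\title{Upper bounds for \(q\)-ary \(B_2\) codes from\\ posterior sampling and Fourier truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that every discrete memoryless channel with \(q\) inputs gives a single-letter upper bound on the asymptotic rate of \(q\)-ary \(B_2\) codes. The erasure channel recovers the recent Fourier--Toeplitz bound of Della Fiore. A channel with two-sided geometric noise gives an explicit bound which, for every \(q\ge3\), is smaller than those of Lindstr\"om, Wang and Della Fiore. For example, the bound drops from \(0.55792\) to \(0.5286\) for \(q=9\), and from \(0.55206\) to \(0.5222\) for \(q=13\). The known lower bound is \(1/2\).

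For large alphabets we go further, using a kernel truncated in the frequency domain. We prove that the rate is at most \(\frac12+\frac{2e^{-2}+o(1)}{\sqrt q\,\ln q}\) as \(q\to\infty\). The constant \(2e^{-2}<0.271\) replaces the constant \(1/2\) that comes from Lindstr\"om's theorem of 1972.
\end{abstract}

\section{Introduction}

We write \([0,q-1]\) for the set of integers \(\{0,1,\dots,q-1\}\). Entropies are measured in nats.

\begin{definition}
A set \(C\subset[0,q-1]^n\) is a \(q\)-ary \(B_2\) code if, for \(x,x',y,y'\in C\), the equality \(x+x'=y+y'\) in \(\ZZ^n\) implies \(\{x,x'\}=\{y,y'\}\).
\end{definition}

Equivalently, a nonzero vector is the difference of at most one ordered pair of codewords. If \(M_q(n)\) is the largest size of such a code, the quantity of interest is
\[
R_b(q)=\limsup_{n\to\infty}\frac1n\log_q M_q(n).
\]
Writing the elements of Singer's Sidon sets \cite{Singer} in base \(q\) shows that \(R_b(q)\ge1/2\). In the binary case, Lindstr\"om \cite{Lindstrom} proved \(R_b(2)\le0.6\), and Cohen, Litsyn and Z\'emor \cite{CLZ} lowered this to \(0.5753\) by linear programming. For general \(q\), Gu, Fan and Miao \cite{GFM} gave an upper bound and observed that another one is implicit in \cite[Theorem~1]{Lindstrom}. Wang \cite{Wang} improved both for \(q\le12\) by extending the method of \cite{CLZ}.

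The closest work to ours is that of Della Fiore \cite{DF}, which refines an entropy argument of Della Fiore and Dalai \cite{DFD}. Its main theorem states that
\begin{equation}
R_b(q)\le R_{\mathrm F}(q):=\frac{h_q^{\mathrm F}}{\ln q+h_q^{\mathrm F}},
\label{eq:DF}
\end{equation}
where \(h_q^{\mathrm F}\) is the largest entropy of a symmetric pmf \((r_k)_{|k|<q}\) with \(r_0\ge1/q\) and \(\sum_k r_ke^{ik\theta}\ge0\) for all \(\theta\). To our knowledge, the best published bounds are Wang's for \(3\le q\le8\), the bound \eqref{eq:DF} for \(9\le q\le13\), and Lindstr\"om's for \(q\ge14\).

The proof of \eqref{eq:DF} estimates the entropy of the difference of two codewords with a common prefix. Such codewords agree exactly on some coordinates and may be far apart on all the others. Over the integers it is more efficient to use pairs that are moderately close on every coordinate. We produce them by sending a codeword through a channel and drawing a second codeword from the posterior distribution. This gives one bound for each channel (Theorem~\ref{thm:channel}), and the erasure channel gives back \eqref{eq:DF}. Additive geometric noise leads to an explicit formula (Theorem~\ref{thm:explicit}) that improves the three earlier bounds for every \(q\ge3\). For \(9\le q\le13\) it removes more than half of the gap between \eqref{eq:DF} and \(1/2\). It also implies
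\[
R_b(q)\le\tfrac12\log_q\!\Big(q+\tfrac2e\sqrt q\Big)\qquad\text{for all }q\ge3 .
\]
Our second result (Theorem~\ref{thm:large}) replaces \(2/e\) by any constant \(c>4/e^2\), provided that \(q\) is large enough in terms of \(c\). The corresponding constant in Lindstr\"om's bound is \(1\). We claim no improvement on \cite{CLZ} for \(q=2\), and we do not decide whether \(R_b(q)=1/2\).

Several ingredients come from earlier work. Alrabiah and Guruswami \cite{AG} used posterior sampling together with the strong converse to bound codes of given minimum distance. In their framework the erasure and binary symmetric channels give the Plotkin and Elias--Bassalygo bounds. The passage from the entropy of a pair of codewords to the entropy of their difference is taken from \cite{DFD}. Counting differences with a smoothing weight goes back to Erd\H os and Tur\'an \cite{ET}; see also \cite{Ruzsa}, and \cite{HZ} for boundary corrections in dimension one. Squaring a function with restricted spectrum is the device behind the linear programming bound of \cite{MRRW}.

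Section~\ref{sec:channel} proves the bound for a general channel. Section~\ref{sec:geom} analyses the geometric channel, Section~\ref{sec:explicit} deduces the explicit rate bounds, and Section~\ref{sec:numerics} compares them with earlier ones. Section~\ref{sec:large}, which can be read independently, treats large alphabets.

\section{Posterior sampling and the difference distribution}
\label{sec:channel}

Let \(W(y|a)\) be a channel with input alphabet \([0,q-1]\), a finite output alphabet, and capacity \(\Capa(W)\).

\begin{definition}
A triple \((X,X',Y)\), with \(X,X'\in[0,q-1]\) and \(Y\) in the output alphabet, is \emph{admissible} for \(W\) if
\begin{enumerate}
\item \(\PP(X=a,Y=y)=\PP(X=a)W(y|a)\) for all \(a,y\);
\item for every \(y\), the matrix \(J_y(a,b)=\PP(X=a,X'=b,Y=y)\) is symmetric and positive semidefinite.
\end{enumerate}
We denote by \(\Phi(W)\) the maximum over admissible triples of
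\begin{equation}
\Ent(Y)+\Ent(X-X')+\Ent(Y\mid X,X')-2\Ent(Y\mid X).
\label{eq:Phi}
\end{equation}
\end{definition}

The symmetry of \(J_y\) implies that \((X',Y)\) and \((X,Y)\) have the same law.

Let \(C\subset[0,q-1]^n\) be a \(B_2\) code of size \(M\). Choose \(\bX\) uniformly in \(C\), and let \(\bY\) be the result of sending its coordinates independently through \(W\). Given \(\bY\), let \(\bX'\) be a conditionally independent copy of \(\bX\).

\begin{lemma}
\label{lem:single}
We have \(\big(2-\PP(\bX=\bX')\big)\ln M\le n\,\Phi(W)\).
\end{lemma}

\begin{IEEEproof}
By conditional independence,
\[
\Ent(\bX,\bX',\bY)=\Ent(\bY)+2\Ent(\bX\mid\bY)=2\ln M+2\Ent(\bY\mid\bX)-\Ent(\bY).
\]
The difference \(\bD=\bX-\bX'\) determines \((\bX,\bX')\) when it is nonzero, and leaves at most \(M\) possibilities when it is zero. Hence
\[
\Ent(\bX,\bX',\bY)\le\Ent(\bD)+\PP(\bX=\bX')\ln M+\Ent(\bY\mid\bX,\bX').
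\]
Comparing the two displays gives
\[
\big(2-\PP(\bX=\bX')\big)\ln M\le\Ent(\bY)+\Ent(\bD)+\Ent(\bY\mid\bX,\bX')-2\Ent(\bY\mid\bX).
\]
Each of the first three entropies on the right is at most the sum of its coordinatewise versions, and \(\Ent(\bY\mid\bX)=\sum_i\Ent(Y_i\mid X_i)\). So it suffices to check that every \((X_i,X_i',Y_i)\) is admissible. The first condition is clear. For the second, let \(\pi_{\mathbf y}\) be the conditional pmf of \(X_i\) given \(\bY=\mathbf y\), viewed as a column vector. Then
\[
J_y=\sum_{\mathbf y:\,y_i=y}\PP(\bY=\mathbf y)\,\pi_{\mathbf y}\pi_{\mathbf y}^{\mathsf T}\succeq0 .
\]
\end{IEEEproof}

We now use Wolfowitz's strong converse \cite{Wolfowitz}. It states that, for codes whose lengths tend to infinity and for which \(\frac1n\ln M\) tends to a limit above \(\Capa(W)\), the average probability of correct decoding tends to zero for any choice of decoders. Randomized decoders are covered, since they are mixtures of deterministic ones.

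Suppose that \(R_b(q)\ln q>\Capa(W)\), and take \(B_2\) codes of growing length with \(\frac1n\ln M\to R_b(q)\ln q\). The word \(\bX'\) is the output of a randomized decoder, so \(\PP(\bX=\bX')\to0\). Lemma~\ref{lem:single} then gives \(2R_b(q)\ln q\le\Phi(W)\). This proves our general bound.

\begin{theorem}
\label{thm:channel}
For every \(q\ge2\) and every channel \(W\) from \([0,q-1]\) to a finite alphabet,
\[
R_b(q)\le\frac1{\ln q}\max\Big\{\Capa(W),\ \tfrac12\Phi(W)\Big\}.
\]
\end{theorem}

To see that this contains \eqref{eq:DF}, let \(W\) erase its input with probability \(\epsilon\), so that \(\Capa(W)=(1-\epsilon)\ln q\). For an admissible triple put \(D=X-X'\), and let \(I\) be the indicator of an erasure. If \(I=0\) then \(D=0\). Given \(I=1\), the law of \((X,X')\) is a positive semidefinite matrix with entries summing to \(1\). Its trace is therefore at least \(1/q\), and the conditional pmf of \(D\) has a nonnegative Fourier series. It follows that
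\[
\Ent(D)+\Ent(Y\mid X,X')\le\Ent(D)+\Ent(I\mid D)\le\Ent(I)+\epsilon h_q^{\mathrm F}.
\]
Also \(\Ent(Y)\le\Ent(I)+(1-\epsilon)\ln q\) and \(\Ent(Y\mid X)=\Ent(I)\). Thus \(\Phi(W)\le(1-\epsilon)\ln q+\epsilon h_q^{\mathrm F}\), and the choice \(\epsilon=\ln q/(\ln q+h_q^{\mathrm F})\) yields \eqref{eq:DF}.

\section{Entropy bounds for the geometric channel}
\label{sec:geom}

Fix \(q\ge3\) and \(0<p<1\), and put \(w=(1+p)/(1-p)\). Let \(U\) be independent of the input \(X\), with \(\PP(U=j)=p^{|j|}/w\) for \(j\in\ZZ\). The channel \(W_p\) outputs the point \(Y\) of \([0,q-1]\) nearest to \(X+U\). In differential privacy it is known as the truncated geometric mechanism \cite{GRS}. Set
\[
(s_y,v_y)=
\begin{cases}
\big(\frac1{1-p},\,w\big),& y\in\{0,q-1\},\\
(1,1),&0<y<q-1.
\end{cases}
\]
Then \(W_p(y|a)=s_y\,p^{|y-a|}/w\). The difference of two independent copies of \(U\) has pmf
\[
k_d=\frac1{w^2}\sum_{j\in\ZZ}p^{|j|+|j-d|}=p^{|d|}\Big(k_0+\frac{|d|}{w^2}\Big),
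\qquad
k_0=\frac{(1+p^2)(1-p)}{(1+p)^3}.
\]
The useful property of \(W_p\) is that its Gram matrix with weights \(1/v_y\) is exactly Toeplitz:
\begin{equation}
\sum_{y=0}^{q-1}\frac{W_p(y|a)W_p(y|b)}{v_y}=k_{a-b},\qquad a,b\in[0,q-1].
\label{eq:gram}
\end{equation}
Indeed, \(s_0^2/v_0=1/(1-p^2)\), so the term \(y=0\) equals \(w^{-2}\sum_{j\le0}p^{|j-a|+|j-b|}\). In the same way, the term \(y=q-1\) accounts for all \(j\ge q-1\).

We shall use Gibbs' inequality, both in its usual form and in the form
\begin{equation}
\Ent(Y)+\EE f(Y)\le\ln\sum_y e^{f(y)}.
\label{eq:gibbs}
\end{equation}

\subsection{The capacity}

Define
\begin{equation}
\Gamma_q(p)=\ln\Big(q-2+\frac{2\,p^{-p/(1-p)}}{1-p}\Big)-\ln w-\frac{2p}{1-p^2}\ln\frac1p .
\label{eq:Gamma}
\end{equation}

\begin{lemma}
\label{lem:cap}
We have \(\Capa(W_p)\le\Gamma_q(p)\).
\end{lemma}

\begin{IEEEproof}
The pair \((X,Y)\) determines \(U\) unless \(Y\in\{0,q-1\}\). In that case the overshoot \(|X+U-Y|\) has conditional pmf \((1-p)p^j\), \(j\ge0\), with entropy \(h_{\mathrm g}=-\ln(1-p)-\frac p{1-p}\ln p\). Hence, by \eqref{eq:gibbs},
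\[
\Ent(Y)-\Ent(Y\mid X)=\Ent(Y)+h_{\mathrm g}\PP(Y\in\{0,q-1\})-\Ent(U)\le\ln\big(q-2+2e^{h_{\mathrm g}}\big)-\Ent(U).
\]
Finally, \(\Ent(U)=\ln w+\frac{2p}{1-p^2}\ln\frac1p\).
\end{IEEEproof}

\subsection{A collision inequality}

The next lemma takes over the role that the constraint \(r_0\ge1/q\) has in \eqref{eq:DF}. Let \(\Delta=1-(1-p)/(1+p)^3\), and for \(y\in[0,q-1]\) define
\begin{align}
\xi_y&=
\begin{cases}
\dfrac{1+p^2}{(1-p)^2},&y\in\{0,q-1\},\\[2ex]
1-\dfrac{2p^2}{(1-p)^3}\big(\one_{\{y=1\}}+\one_{\{y=q-2\}}\big),&0<y<q-1,
\end{cases}\nonumber\\
\eta_y&=2k_0\xi_y-\Big(\frac{s_y}{v_y}\Big)^2\Big[k_0+\Delta\big(p^{2y}+p^{2(q-1-y)}\big)\Big].
\label{eq:eta}
\end{align}

\begin{lemma}
\label{lem:collision}
Every triple admissible for \(W_p\) satisfies \(\PP(X=X')\ge\EE\,\eta_Y\).
\end{lemma}

\begin{IEEEproof}
Put \(\sigma(y,b)=v_bW_p(y|b)/v_y\). Apply \(J_y\succeq0\) to the vector \(e_b-\sigma(y,b)\one\), where \(e_b\) is a standard basis vector and \(\one\) is the all-ones vector. This gives
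\[
J_y(b,b)\ge2\sigma(y,b)\,\PP(X=b,Y=y)-\sigma(y,b)^2\,\PP(Y=y).
\]
Summing over \(b\) and \(y\), we get
\begin{equation}
\PP(X=X')\ge2\,\EE\,\sigma(Y,X)-\EE\sum_b\sigma(Y,b)^2.
\label{eq:tangent}
\end{equation}

By \eqref{eq:gram} with \(a=b\), we have \(\EE\,\sigma(Y,X)=k_0\EE\,v_X\). Since \(W_p(0|a)=p^a/(1+p)\) and, as \(q\ge3\), \(W_p(1|a)=p^{|a-1|}/w\), we have
\[
\frac{W_p(0|a)}{1-p}-\frac{p\,W_p(1|a)}{(1-p)^2}=\one_{\{a=0\}}.
\]
The mirror identity holds at \(q-1\). Substituting both into \(v_a=1+\frac{2p}{1-p}(\one_{\{a=0\}}+\one_{\{a=q-1\}})\) gives \(v_a=\sum_yW_p(y|a)\xi_y\). Thus \(\EE\,\sigma(Y,X)=k_0\EE\,\xi_Y\).

For the last term of \eqref{eq:tangent}, write
\[
\sum_b\sigma(y,b)^2=\Big(\frac{s_y}{v_y}\Big)^2\sum_{b=0}^{q-1}\frac{v_b^2\,p^{2|y-b|}}{w^2},
\]
and compare the sum on the right with \(k_0=w^{-2}\sum_{b\in\ZZ}p^{2|y-b|}\). The terms with \(0<b<q-1\) agree. The term \(b=0\) is \(p^{2y}\), whereas the terms \(b\le0\) of \(k_0\) add up to \((1-\Delta)p^{2y}\). The other end is symmetric. So the sum equals the square bracket in \eqref{eq:eta}.
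\end{IEEEproof}

\section{Explicit bounds for \(B_2\) codes}
\label{sec:explicit}

We keep the notation of Section~\ref{sec:geom}. For \(\lambda\ge0\) put
\begin{equation}
Z=\sum_{|d|<q}k_d+(e^\lambda-1)k_0,
\qquad
\Lambda_q(p,\lambda)=\ln Z+\ln\sum_{y=0}^{q-1}v_y\,e^{-\lambda\eta_y}.
\label{eq:Lambda}
\end{equation}

\begin{lemma}
\label{lem:Phi}
For every \(\lambda\ge0\) we have \(\Phi(W_p)\le\Lambda_q(p,\lambda)\).
\end{lemma}

\begin{IEEEproof}
Take an admissible triple and let \(D=X-X'\). The numbers \(k_d\,e^{\lambda\one_{\{d=0\}}}/Z\), \(|d|<q\), form a pmf, so
\[
\Ent(D)\le\ln Z-\EE\ln k_D-\lambda\,\PP(X=X').
\]
By \eqref{eq:gram}, the map \(y\mapsto W_p(y|a)W_p(y|b)/(v_yk_{a-b})\) is a pmf for all \(a,b\), so
\[
\Ent(Y\mid X,X')\le2\Ent(Y\mid X)+\EE\ln v_Y+\EE\ln k_D .
\]
The terms \(\EE\ln k_D\) cancel when we add the two inequalities. By Lemma~\ref{lem:collision}, the quantity \eqref{eq:Phi} is then at most \(\ln Z+\Ent(Y)+\EE[\ln v_Y-\lambda\eta_Y]\). Now apply \eqref{eq:gibbs}.
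\end{IEEEproof}

Inserting Lemmas~\ref{lem:cap} and~\ref{lem:Phi} into Theorem~\ref{thm:channel} gives the main explicit bound.

\begin{theorem}
\label{thm:explicit}
For every integer \(q\ge3\), every \(0<p<1\) and every \(\lambda\ge0\),
\[
R_b(q)\le\frac1{\ln q}\max\Big\{\Gamma_q(p),\ \tfrac12\Lambda_q(p,\lambda)\Big\},
\]
where \(\Gamma_q\) and \(\Lambda_q\) are given by \eqref{eq:Gamma} and \eqref{eq:Lambda}.
\end{theorem}

\begin{corollary}
\label{cor:closed}
For every \(q\ge3\) we have \(R_b(q)\le\frac12\log_q\big(q+\frac2e\sqrt q\big)\).
\end{corollary}

\begin{IEEEproof}
Take \(\lambda=0\) and choose \(p\) so that \(w=1+\sqrt q/e\). Then \(Z\le1\), and \(e^{\Lambda_q}\le q-2+2w=q+\frac2e\sqrt q\).

To bound \(\Gamma_q\), use the notation of Lemma~\ref{lem:cap} and let \(m=p/(1-p)=(w-1)/2\). By concavity,
\[
h_{\mathrm g}=1+\int_m^{m+1}\ln x\,dx\le1+\ln\frac w2,
\]
so \(2e^{h_{\mathrm g}}\le\sqrt q+e\). Next,
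\[
\Ent(U)=\ln w+\frac{w^2-1}{2w}\ln\frac{w+1}{w-1}\ge\ln w+1-\frac1{w^2}.
\]
Hence \(e^{\Ent(U)}\ge e(w-1/w)\ge\sqrt q+1\), where the last step uses \(w>1.6>e/(e-1)\). Therefore
\[
e^{\Gamma_q}\le\frac{q+\sqrt q+e-2}{\sqrt q+1}\le\sqrt q+0.27\le\Big(q+\frac2e\sqrt q\Big)^{1/2}.
\]
\end{IEEEproof}

\section{Numerical values and comparison with earlier bounds}
\label{sec:numerics}

Table~\ref{tab:values} evaluates Theorem~\ref{thm:explicit} for \(3\le q\le13\). Every choice of \((p,\lambda)\) gives a valid bound, so a row is checked by substitution alone. For instance, with \(q=9\), \(p=0.254\) and \(\lambda=0.3\), one finds to five decimals
\[
k_0=0.40272,\qquad(\eta_0,\dots,\eta_4)=(0.88920,\ 0.11228,\ 0.40013,\ 0.40255,\ 0.40269),
\]
with \(\eta_{8-y}=\eta_y\). Then \(Z=1.14085\), \(\sum_yv_ye^{-\lambda\eta_y}=8.94097\) and \(\Lambda_9=2.32242\).

\begin{table}[t]
\centering
\caption{The bound \(R_b(q)\le R_q^{\mathrm{new}}\) of Theorem~\ref{thm:explicit} and earlier bounds. The parameters \(p,\lambda\) are exact, and the other entries are rounded up. The last column is quoted from \cite{DF}.}
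\label{tab:values}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}rccccccc@{}}
\toprule
\(q\)&\(p\)&\(\lambda\)&\(\Gamma_q\)&\(\Lambda_q/2\)&\(R_q^{\mathrm{new}}\)&\(R_{\mathrm W}(q)\)&\(R_{\mathrm F}(q)\)\\
\midrule
3&0.129&0.50&0.6167&0.6170&\textbf{0.5617}&0.5720&\\
4&0.158&0.45&0.7620&0.7632&\textbf{0.5506}&0.5682&\\
5&0.182&0.40&0.8734&0.8741&\textbf{0.5432}&0.5653&\\
6&0.203&0.35&0.9630&0.9637&\textbf{0.5379}&0.5631&\\
7&0.222&0.35&1.0373&1.0391&\textbf{0.5340}&0.5613&\\
8&0.238&0.30&1.1039&1.1039&\textbf{0.5309}&0.5598&\\
9&0.254&0.30&1.1591&1.1613&\textbf{0.5286}&0.5585&0.55792\\
10&0.268&0.30&1.2099&1.2124&\textbf{0.5266}&0.5573&0.55611\\
11&0.280&0.30&1.2581&1.2583&\textbf{0.5248}&0.5563&0.55457\\
12&0.292&0.25&1.3000&1.3005&\textbf{0.5234}&0.5554&0.55323\\
13&0.303&0.25&1.3391&1.3392&\textbf{0.5222}&0.5546&0.55206\\
\bottomrule
\end{tabular}
\end{table}

For the bounds of Lindstr\"om and Wang we work with the following expressions, which match the values listed for them in \cite[Table~I]{DF}. The first is
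\[
R_{\mathrm L}(q)=\log_q\frac{1+\sqrt{4q+1}}2 .
\]
The second, \(R_{\mathrm W}(q)\), is the common value of the two sides at the solution \(\delta\in(0,1-1/q)\) of
\begin{equation}
H_q\Big(\tfrac1q\big(\sqrt{(q-1)(1-\delta)}-\sqrt\delta\,\big)^2\Big)=\frac{1+\delta\log_q2}2 .
\label{eq:Wang}
\end{equation}
Here \(H_q\) is the \(q\)-ary entropy function, so the left side is the first linear programming bound at relative distance \(\delta\). The column \(R_{\mathrm W}\) of the table is our evaluation of \eqref{eq:Wang}; it is not quoted from \cite{Wang}.

\begin{proposition}
For every \(q\ge3\), the bound of Theorem~\ref{thm:explicit}, optimized over \(p\) and \(\lambda\), is strictly smaller than each of \(R_{\mathrm L}(q)\), \(R_{\mathrm W}(q)\) and \(R_{\mathrm F}(q)\).
\end{proposition}

\begin{IEEEproof}
We have \(R_{\mathrm L}(q)>\frac12\log_q(q+\sqrt q)\), so Corollary~\ref{cor:closed} settles the first comparison.

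The pmf \(r_k=(q-|k|)/q^2\) is feasible in the definition of \(h_q^{\mathrm F}\). Hence
\[
h_q^{\mathrm F}\ge-\ln\sum_kr_k^2=\ln q+\ln\frac{3q^2}{2q^2+1}.
\]
The last logarithm exceeds \(0.35\) for \(q\ge3\), and exceeds \(0.4\) for \(q\ge14\). In particular \(R_{\mathrm F}(q)>\frac12+0.35/(4\ln q+0.7)\). Together with Table~\ref{tab:values}, this covers \(3\le q\le13\).

For \(q\ge14\), the bound of Corollary~\ref{cor:closed} is below \(\frac12+0.09/\ln q\), while
\[
R_{\mathrm F}(q)>\frac12+\frac{0.1}{\ln q+0.2}>\frac12+\frac{0.09}{\ln q}.
\]
Since \(0.13\ln2>0.09\), it remains to show that the solution of \eqref{eq:Wang} exceeds \(0.26\). The left side of \eqref{eq:Wang} decreases in \(\delta\) and the right side increases, so we compare them at \(\delta=0.26\). There the right side is below \(\frac12+0.091/\ln q\). The left side exceeds \(0.7\) for \(q=14,15\). For \(q\ge16\) it is at least the Gilbert--Varshamov rate, and
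\[
1-H_q(0.26)\ge0.74-\frac{0.574}{\ln q}>\frac12+\frac{0.091}{\ln q}.
\]
\end{IEEEproof}

For \(6\le q\le13\), the values \(R_q^{\mathrm{new}}\) cannot be reached by putting a better bound on codes in the Hamming metric, such as those of \cite{AG}, on the left of \eqref{eq:Wang}. The right side equals \(R_q^{\mathrm{new}}\) at some \(\delta<0.2\), and at such \(\delta\) the Gilbert--Varshamov rate is already above \(0.54\).

\section{A Fourier upper bound for large alphabets}
\label{sec:large}

Fix a constant \(c>4/e^2\). In this section \(q\) is sufficiently large in terms of \(c\), and implied constants depend only on \(c\). Set
\[
w=c\sqrt q,\qquad L=q+w-1,\qquad t=\frac{w-1}{w+1},\qquad u=\sqrt t,\qquad\theta_0=q^{-5/8},\qquad\varepsilon=q^{-1/16}.
\]
We identify the circle \(\TT\) with \([-\pi,\pi)\), and integrate over \(\TT^n\) with respect to the uniform probability measure. For summable \(f\) on \(\ZZ^n\), let \(\widehat f(\theta)=\sum_xf(x)e^{ix\cdot\theta}\). The Poisson kernel is
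\[
P_s(\theta)=\sum_{d\in\ZZ}s^{|d|}e^{id\theta}=\frac{1-s^2}{|1-se^{i\theta}|^2},
\]
and \(P_s^{\otimes n}(\theta)=\prod_iP_s(\theta_i)\). Comparing Fourier coefficients shows that \(P_u*P_u=P_t\) and \(\int P_u^2=P_t(0)=w\).

For \(s\in\{u,t\}\) we have \(|1-se^{i\theta}|\ge1-u\ge1/(w+1)\), and shifting \(\theta\) by \(\omega\) changes this modulus by at most \(|\omega|\). Hence, uniformly in \(\theta\),
\begin{equation}
\ln P_s(\theta)=O(\ln q),\qquad P_s(\theta+\omega)=P_s(\theta)\big(1+O(q^{-1/8})\big)\quad\text{for }|\omega|\le\theta_0 .
\label{eq:slow}
\end{equation}
Define the set of low frequencies
\[
E=\big\{\omega\in\TT^n:\ |\omega_i|>\theta_0\text{ for at most }\varepsilon n\text{ indices }i\big\}.
\]
We first show that a large part of any subset of \([0,q-1]^n\) has large energy on \(E\) with respect to \(P_t^{\otimes n}\). We then build a kernel that retains this energy but is exponentially small at the origin.

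\subsection{Energy at low frequencies}

\begin{lemma}
\label{lem:energy}
For every \(n\ge1\), every \(C\subset[0,q-1]^n\) has a subset \(A\) with \(|A|\ge|C|/2\) and
\[
\int_E|\widehat{\one_A}|^2P_t^{\otimes n}\ge\frac{|A|^2}4\Big(\frac wL\Big)^n .
\]
\end{lemma}

\begin{IEEEproof}
Write \(\|G\|_*^2=\int|\widehat G|^2/P_t^{\otimes n}\), and use the same notation in dimension one. It is enough to find \(A\) and a real summable \(G\) on \(\ZZ^n\) with
\begin{equation}
G\ge\tfrac12\text{ on }A,\qquad\widehat G=0\text{ outside }E,\qquad\|G\|_*^2\le(L/w)^n .
\label{eq:test}
\end{equation}
Indeed, Parseval's identity and the Cauchy--Schwarz inequality then give
\[
\frac{|A|^2}4\le\Big(\sum_{x\in A}G(x)\Big)^2\le\|G\|_*^2\int_E|\widehat{\one_A}|^2P_t^{\otimes n}.
\]

Let \(f\) be the function on \(\ZZ\) with \(\widehat f(\theta)=\max\{0,1-|\theta|/\theta_0\}\). Explicitly, \(f(0)=\theta_0/(2\pi)\) and \(f(d)=(1-\cos\theta_0d)/(\pi\theta_0d^2)\) for \(d\ne0\), so \(f\) is a pmf. With \(N=\lceil q^{3/4}\rceil\),
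\[
\sum_{|d|>N}f(d)\le\frac4{\pi\theta_0N}\le\gamma:=2q^{-1/8}.
\]
Call a letter \(a\in[0,q-1]\) \emph{outer} if \(a<N\) or \(a>q-1-N\). Split \(C\) into the words with at most \(\varepsilon n/4\) outer letters and the remaining words. Let \(A\) be the larger part.

\smallskip\noindent
\emph{Case 1: the words of \(A\) have at most \(\varepsilon n/4\) outer letters.}
For \(a\in\ZZ\) let \(g(a)=t^{\operatorname{dist}(a,[0,q-1])}\). The quantity \(g(a)-tg(a-1)\) equals \((1-t^2)t^{|a|}\) for \(a\le0\), equals \(1-t\) for \(1\le a\le q-1\), and vanishes for \(a\ge q\). Thus
\[
\|g\|_*^2=\frac1{1-t^2}\sum_a\big(g(a)-tg(a-1)\big)^2=1+(q-1)\frac{1-t}{1+t}=\frac Lw .
\]
Put \(g_0=g*f\) and \(g_1=g-g_0\), and define
\[
G(x)=\sum_{\substack{I\subset\{1,\dots,n\}\\|I|\le\varepsilon n}}\ \prod_{i\in I}g_1(x_i)\prod_{i\notin I}g_0(x_i).
\]
Its Fourier transform is \(\prod_i\widehat g(\omega_i)\) multiplied by
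\[
\sum_{|I|\le\varepsilon n}\ \prod_{i\in I}\big(1-\widehat f(\omega_i)\big)\prod_{i\notin I}\widehat f(\omega_i).
\]
This factor lies in \([0,1]\) and vanishes outside \(E\), which gives the last two conditions of \eqref{eq:test}.

On \([0,q-1]\) we have \(g_1=1-g_0\in[0,1]\), and \(g_1(a)\le\gamma\) if \(a\) is not outer. So for \(x\in A\), the value \(G(x)\) is the probability of at most \(\varepsilon n\) successes in independent trials with success probabilities \(g_1(x_i)\). The expected number of successes is at most \((\varepsilon/4+\gamma)n\le\varepsilon n/2\). Markov's inequality gives \(G(x)\ge1/2\).

\smallskip\noindent
\emph{Case 2: the words of \(A\) have more than \(\varepsilon n/4\) outer letters.}
Let \(\varphi_0\) equal \(2\) at the integers within distance \(N\) of an outer letter, \(1\) at the other integers of \([-N,q-1+N]\), and \(0\) elsewhere. Put \(\varphi=(\varphi_0*f)/(1-\gamma)\). Then \(\varphi\ge1\) on \([0,q-1]\), \(\varphi\ge2\) on outer letters, and \(\widehat\varphi\) vanishes outside \([-\theta_0,\theta_0]\). By Parseval's identity and \eqref{eq:slow},
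\[
\|\varphi\|_*^2\le\frac{q+O(N)}{(1-\gamma)^2\min_{|\theta|\le\theta_0}P_t(\theta)}=\frac qw\big(1+O(q^{-1/8})\big)\le2^{\varepsilon/2}\frac Lw .
\]
Hence \(G(x)=2^{-\varepsilon n/4}\prod_i\varphi(x_i)\) satisfies \eqref{eq:test}.
\end{IEEEproof}

\subsection{A kernel that is small at the origin}

\begin{lemma}
\label{lem:kernel}
For all \(n\) sufficiently large in terms of \(q\), there is an even function \(F:\ZZ^n\to[0,\infty)\) with
\[
\sum_dF(d)\le w^n,\qquad\widehat F\ge\tfrac12\one_E\,P_t^{\otimes n},\qquad F(0)\le\Big(\frac4{e^2}+O(q^{-1/20})\Big)^n .
\]
\end{lemma}

\begin{IEEEproof}
For \(\omega\in\TT\) consider the probability density and the mean
\[
\nu_\omega(\theta)=\frac{P_u(\theta)P_u(\omega-\theta)}{P_t(\omega)},\qquad\mu(\omega)=\int\nu_\omega\ln P_u .
\]
We have \(\ln P_u(\theta)=\ln(1-t)+2\sum_{j\ge1}u^j\cos(j\theta)/j\), and the \(j\)-th Fourier coefficient of \(P_u^2\) is \(\sum_du^{|d|+|j-d|}=u^j(j+w)\) for \(j\ge0\). Therefore
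\begin{equation}
\mu(0)=\ln(1-t)+2\sum_{j\ge1}t^j\Big(\frac1j+\frac1w\Big)=\ln\frac{w+1}2+1-\frac1w .
\label{eq:mu}
\end{equation}
By \eqref{eq:slow}, \(\mu(\omega)=O(\ln q)\) for all \(\omega\), and \(\mu(\omega)=\mu(0)+O(q^{-1/8}\ln q)\) for \(|\omega|\le\theta_0\). Put \(\tau=\mu(0)-q^{-1/20}\). For every \(\omega\in E\) we obtain
\begin{equation}
\frac1n\sum_{i=1}^n\mu(\omega_i)\ge\mu(0)-O(q^{-1/16}\ln q)\ge\tau+\tfrac12q^{-1/20}.
\label{eq:mean}
\end{equation}

Let \(T=\{\theta\in\TT^n:\sum_i\ln P_u(\theta_i)\ge n\tau\}\), and define
\[
B(d)=\int_TP_u^{\otimes n}(\theta)\,e^{-id\cdot\theta}\,d\theta,\qquad F(d)=B(d)^2 .
\]
Since \(T=-T\), the function \(B\) is real and even, so \(F\ge0\). Parseval's identity gives \(\sum_dF(d)=\int_T(P_u^{\otimes n})^2\le w^n\). On \(T\) we have \(P_u^{\otimes n}\ge e^{n\tau}\), so by \eqref{eq:mu}
\[
0\le B(0)\le e^{-n\tau}\int(P_u^{\otimes n})^2=(we^{-\tau})^n=\Big(\frac2e+O(q^{-1/20})\Big)^n .
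\]

Finally, \(\widehat F\) is the convolution of \(\one_TP_u^{\otimes n}\) with itself. That is,
\[
\widehat F(\omega)=P_t^{\otimes n}(\omega)\,\PP\big(\Theta\in T,\ \omega-\Theta\in T\big)\ge0,
\]
where the coordinates \(\Theta_i\) are independent with densities \(\nu_{\omega_i}\). The variance of \(\sum_i\ln P_u(\Theta_i)\) is \(O(n\ln^2q)\). By \eqref{eq:mean} and Chebyshev's inequality, \(\PP(\Theta\notin T)\le1/4\) for all \(\omega\in E\) once \(n\) is large. The vector \(\omega-\Theta\) has the same law as \(\Theta\), so the probability in the last display is at least \(1/2\) on \(E\).
\end{IEEEproof}

Now let \(C\) be a \(B_2\) code of large length \(n\), and take \(A\) and \(F\) from the two lemmas. The nonzero differences of \(A\) are distinct, so
\[
\frac{|A|^2}8\Big(\frac wL\Big)^n\le\int\widehat F\,|\widehat{\one_A}|^2=\sum_{x,y\in A}F(x-y)\le|A|F(0)+w^n .
\]
One of the two terms on the right is at least half of the left side. Hence
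\[
|A|\le\max\big\{16\,F(0)(L/w)^n,\ 4L^{n/2}\big\}.
\]
Because \(c>4/e^2\), for large \(q\) we have
\[
F(0)^{1/n}\,\frac Lw\le\Big(\frac4{e^2c}+O(q^{-1/20})\Big)\sqrt q\le\sqrt L .
\]
Thus \(|C|\le32L^{n/2}\), and letting \(n\to\infty\) proves our second result.

\begin{theorem}
\label{thm:large}
For every \(c>4/e^2\) there is \(q_0(c)\) such that
\[
R_b(q)\le\tfrac12\log_q\big(q+c\sqrt q\big)\qquad\text{for all }q\ge q_0(c).
\]
Consequently, as \(q\to\infty\),
\[
R_b(q)\le\frac12+\frac{2e^{-2}+o(1)}{\sqrt q\,\ln q}.
\]
\end{theorem}

\subsection{Comparison with Lindstr\"om's bound}

We saw in Section~\ref{sec:numerics} that \(R_{\mathrm F}(q)\) and \(R_{\mathrm W}(q)\) exceed \(1/2\) by at least \(0.09/\ln q\) when \(q\ge14\). The relevant benchmark for large alphabets is therefore
\[
R_{\mathrm L}(q)=\frac12+\frac{1/2+o(1)}{\sqrt q\,\ln q}.
\]
Corollary~\ref{cor:closed} lowers the constant in the numerator from \(1/2\) to \(1/e=0.367\ldots\), and Theorem~\ref{thm:large} lowers it to \(2/e^2=0.270\ldots\). The threshold \(q_0(c)\) produced by our proof is very large, so Theorem~\ref{thm:explicit} is the one to use for a specific alphabet.

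\end{document}
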